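# The limits of smoothing for high-dimensional time-course data with a moving active set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing across time-points is known to improve Lasso-type estimators when the set of active predictors is locally constant. We determine what it can achieve when this set moves freely. Suppose that $N$ linear models share one standard Gaussian $n\times p$ design, with $p\gg n$, and that each has at most $s$ active predictors. The minimax squared error for a coefficient which is constant over time then has the exact order
$$\frac{\sigma^2}{n}\left\{\frac1N+\frac sn\sqrt{\frac{\log p}{N}}+\frac{(s/n)^2}{\log(e+Ns^2/n^2)}\right\}.$$
Oracle efficiency is attainable if and only if $Ns^2\log p=o(n^2)$. Beyond about $(n/s)^2$ time-points, further ones help only logarithmically. We also find the minimax rates for the whole smoothed parameter vector and for a twice differentiable coefficient function. All rates are attained in polynomial time, without any condition on signal strength.

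## 1. Introduction

In a time-course experiment the same $n$ units are measured at $N$ time-points, which gives $N$ regression problems with a common design. Meier and Bühlmann [18] proposed to smooth the responses over time before applying the Lasso or the Adaptive Lasso. They obtained improved rates and, for a fixed number of predictors, an oracle property. Their method lets predictors enter and leave the model. Their theory excludes this, by requiring the active set to stay fixed around the time-point of interest. It therefore leaves open how much pooling can gain in the high-dimensional situation for which the method was designed.

Later theory mostly retains a restriction of this kind. Minimax results for varying coefficient models [13] and multi-task regression [17, 16] are expressed through the number of predictors which are ever active. The recent bounds of [2] for a local Lasso count all predictors active anywhere in the smoothing window. Task-specific sparse deviations are treated in [11], with a separate design for each task. For sparse additive models, [9] give conditions under which one component can be estimated as well as if the others were known. We are not aware of a minimax theory for a common design when the union of the active sets may be much larger than $n$.

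We develop such a theory, with upper and lower bounds that agree up to constants. Pooling turns out to remain fully efficient long after the smoothed parameter vector has ceased to be sparse, but it eventually saturates. To see why, let a few times $n$ predictors each be active during a fraction of about $s/n$ of the time, with effects near the noise level. Their time average is a dense vector which cannot be recovered from $n$ equations. Because the design is reused, it acts as an error term shared by all time-points. This happens even for independent predictors with known distribution.

Several ingredients have precedents. Sums of sparse signals in the sequence model are studied in [7, 8]. Our screening statistics adapt the Fourier methods of [4, 6, 14]. The logarithm in the saturated rate is a relative of the one found by Kotekal and Gao [14] for the location of an empirical null distribution. The last step of our estimator is the correction of [20], in the sample-splitting form of [3, 12]. The lower bounds use moment matching [15, 5] and the soft covering idea from information theory [10].

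Section 2 defines the estimator and gives its rates. Section 3 contains the lower bounds and their consequences, and Section 4 a discussion. Conditions and proofs are collected in the Appendix.

## 2. Screened Smoothed Lasso

### *2.1. Definition*

We observe
$$y(t_r)=X\beta(t_r)+\varepsilon(t_r),\qquad r=1,\dots,N.$$
The rows of the $n\times p$ matrix $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with known $\Sigma=\Theta^{-1}$, and the errors are independent $\mathcal N(0,\sigma^2)$. We take $\sigma=1$; for general $\sigma$ the squared errors in Theorems 2.1, 2.2 and 3.1 are multiplied by $\sigma^2$. The parameter space is
$$\mathcal B(s)=\{\beta:\ \|\beta(t_r)\|_0\le s\text{ for all }r\}.$$
The growth conditions on $p,s,N$, which involve a fixed $\eta\in(0,1)$, are listed in Appendix A.1.

Write $\langle a\rangle=N^{-1}\sum_ra_r$ for a time average. Our first target is $\bar\beta=\langle\beta\rangle$, the regression vector of the smoothed response $\langle y\rangle$. One may think of the $N$ time-points as forming one smoothing window. Put
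$$L=\log p,\qquad x=\frac{Ns^2}{n^2},\qquad \tau_N=\sqrt{\frac LN}+\frac LN,$$
$$V_N=\frac sn\,\tau_N+\frac{(s/n)^2}{\log(e+Ns^2/n^2)},\qquad R_N=\frac1n\Big(\frac1N+V_N\Big).$$

The building block of the estimator is a *screen*. For $\omega>0$ let
$$\psi_\omega(z)=\frac{\sin\omega z}{\omega},\qquad \Psi_\omega(z)=e^{\omega^2/2}\psi_\omega(z),\qquad F_\omega(z)=\frac{1-e^{2\omega^2}\cos2\omega z}{2\omega^2},$$
and let $\psi_0(z)=\Psi_0(z)=z$ and $F_0(z)=z^2-1$. If $z\sim\mathcal N(d,1)$, then $\Psi_\omega(z)$ is unbiased for $\psi_\omega(d)$ and $F_\omega(z)$ is unbiased for $\psi_\omega(d)^2$.

Given residual vectors $y'(t_r)$ and a design $W$ whose rows have precision matrix $\Theta'$, set
$$v_j=\frac{W\Theta'\mathbf e_j}{\Theta'_{jj}},\qquad z_{jr}=\frac{v_j^Ty'(t_r)}{\|v_j\|},\qquad T_j=\langle F_\omega(z_j)\rangle,\qquad \hat\delta_j=\frac{\langle z_j-\Psi_\omega(z_j)\rangle}{\|v_j\|}.$$
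Here $\mathbf e_j$ is the $j$th unit vector. The screen $(\omega,q)$ keeps the $q$ candidates with the largest scores $T_j$ and assigns the correction $\hat\delta_j$ to every discarded candidate.

Let $m=\lfloor n/6\rfloor$, $N_*=\min(N,n^{2+\eta/4}/s^2)$ and $x_*=N_*s^2/n^2$. The tuning parameters are $\omega_*^2=1+\frac1{16}\log(1+x_*)$ and
$$q_1=\lceil s\min(\sqrt N,n^{\eta/2})\rceil,\quad q_2=\lceil s\sqrt{N_*L}\rceil,\quad q_3=\lceil s\sqrt{N_*}\rceil,\quad q_4=\min(q_3,\lfloor m/4\rfloor).$$
We split the units into six blocks of size $m$ and proceed in three stages.

1. **Univariate Lasso.** On block 1, minimize $\|y(t_r)-Xb\|^2+\lambda\|b\|_1$ for each $r$, where $\lambda$ is a sufficiently large constant times $\sqrt{mL}$. Keep the $s$ largest entries in absolute value and call the result $\hat\beta_{init}(t_r)$. On the other blocks form the residuals $y(t_r)-X\hat\beta_{init}(t_r)$.

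2. **Screening.** On block 2 apply the screen $(0,q_1)$ to all predictors, only to select the kept set $H$. On each of blocks 3–5, express the residuals and $X_{H^c}$ in an orthonormal basis of the orthogonal complement of the columns of $X_H$, so that $\Theta'=\Theta_{H^cH^c}$. Starting from the candidates $H^c$, apply the screens $(0,q_2)$, $(1,q_3)$ and $(\omega_*,q_4)$ in succession, one per block. Let $S$ consist of $H$ and the final survivors, and put $\hat\delta_j=0$ on $S$.

3. **Smoothed refit.** Let $b=\langle\hat\beta_{init}\rangle+\hat\delta$. On block 6 regress $\langle y\rangle-Xb$ on $X_S$ by least squares. Adding the fitted coefficients to $b$ gives the estimator $\hat\beta$.

**Remark 2.1.** *The score $T_j$ measures how much of the first-stage error of predictor $j$ its correction leaves unexplained. Since $F_\omega$ is even and $z-\psi_\omega(z)$ is flat at zero, both statistics are insensitive to small disturbances from other predictors. They therefore remain informative for many more than $n$ predictors at once.*

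### *2.2. The smoothed parameter vector*

**Theorem 2.1.** *Under conditions (C1) and (C2) of Appendix A.1, uniformly over $\mathcal B(s)$,*
$$\|\hat\beta-\bar\beta\|^2=O_P(V_N).$$

For $N=1$ this is the Lasso rate $sL/n$. For large $N$ the vector $\bar\beta$ may have $\min(Ns,p)$ nonzero entries of arbitrary size, so it need not be recoverable from the smoothed response alone.

### *2.3. A single coefficient*

Let $w$ be smoothing weights with $\sum_rw_r=1$ and $|w_r|\le C_w/N$, and put $\tilde y=\sum_rw_ry(t_r)$ and $\tilde\beta=\sum_rw_r\beta(t_r)$. Theorem 2.1 also provides an estimator of $\tilde\beta$: multiply $y(t_r)$ by $Nw_r/C_w$, add independent Gaussian noise to restore unit variance, compute $\hat\beta$, and multiply it by $C_w$.

Let $b$ be this estimator, computed with $\eta/2$ in place of $\eta$ from
$$n_1=\big\lceil n\min\{1/2,\ (xL)^{1/4}+1/\log n\}\big\rceil$$
units. On the remaining units put $v_j=X\Theta\mathbf e_j/\Theta_{jj}$ and
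$$\hat\theta_j=b_j+v_j^T(\tilde y-Xb)/\|v_j\|^2.\tag{2.1}$$

**Theorem 2.2.** *Under (C1) and (C2), uniformly over $\mathcal B(s)$ and $j$, we have $(\hat\theta_j-\tilde\beta_j)^2=O_P(R_N)$. If $Ns^2L/n^2\to0$, then, again uniformly,*
$$\frac{\sqrt n\,(\hat\theta_j-\tilde\beta_j)}{\|w\|\sqrt{\Theta_{jj}}}\xrightarrow{d}\mathcal N(0,1).$$

For $\Sigma=I$ this is the limit law of the smoothed least squares estimator of an oracle who knows all the other coefficient functions.

**Remark 2.2.** *The usual $t$-interval from regressing $\tilde y-Xb$ on $v_j$, shifted by $b_j$, covers $\tilde\beta_j$ exactly for every $N$.*

**Remark 2.3.** *Smoothing debiased univariate Lassos amounts to taking $b=\sum_rw_r\hat\beta_{init}(t_r)$ in (2.1). The standard bound is then $(1/N+sL/n)/n$, which gives the oracle rate only up to $N\asymp n/(sL)$. Screening extends this range by a factor $n/s$.*

## 3. Limits of smoothing

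### *3.1. Lower bounds*

Let $\mathcal B_0(s)$ be the subset of $\mathcal B(s)$ on which $\beta_1(t_r)=\theta$ does not depend on $r$. On this subset smoothing causes no bias for the first coefficient. Infima below are over all estimators.

**Theorem 3.1.** *Assume (C1)–(C3) and $\Sigma=I$. There is $c>0$ such that, for large $n$,*
$$\inf_{\hat\theta}\sup_{\mathcal B_0(s)}\mathbb P\big\{(\hat\theta-\theta)^2\ge cR_N\big\}\ge\tfrac1{10},\tag{3.1}$$
$$\inf_{\hat b}\sup_{\mathcal B(s)}\mathbb P\big\{\|\hat b-\bar\beta\|^2\ge cV_N\big\}\ge\tfrac1{10}.\tag{3.2}$$
*An estimator with $\sqrt{nN}(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,1)$ uniformly over $\mathcal B_0(s)$ exists if and only if $Ns^2L/n^2\to0$.*

*For general $\Sigma$, both bounds hold when $x\ge L^2$, and (3.1) also holds when $xL=O(1)$.*

Thus $V_N$ and $R_N$ are the minimax rates. Since $nNR_N\asymp1+\sqrt{xL}+x/\log(e+x)$, the rate for one coefficient passes through three phases.

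| Phase | Range of $x=Ns^2/n^2$ | Minimax squared error |
|---|---|---|
| Oracle | $x\lesssim1/L$ | $1/(nN)$ |
| Intermediate | $1/L\lesssim x\lesssim L\log^2L$ | $sn^{-2}\sqrt{L/N}$ |
| Saturated | $x\gtrsim L\log^2L$ | $s^2/(n^3\log x)$ |

### *3.2. Smooth coefficient functions*

In this subsection $t_r=r/N$ and $N\ge n^{1/4}$. This is the order of $N$ from which smoothing was found to pay off in [18].

**Corollary 3.1.** *Assume (C1)–(C3) and $\Sigma=I$, and let $t_0\in[1/3,2/3]$ be a grid point. Over all $\beta\in\mathcal B(s)$ with $|\beta_1''|\le1$, the minimax rate in probability of the squared error for $\beta_1(t_0)$ is*
$$\min_{1\le M\le N}\big\{(M/N)^4+R_M\big\}.$$
*It has the oracle order $(nN)^{-4/5}$ if and only if*
$$N\lesssim n^{11/4}s^{-5/2}L^{-5/4}.$$
*If $N\ge n^{11/4+\delta}s^{-5/2}$ for a fixed $\delta>0$, it has order $s^2/(n^3\log n)$.*

The threshold $n^{1/4}$ thus has a counterpart at the upper end. In the corollary the other coefficient functions are unrestricted. They can also impair a constant coefficient when they all satisfy the curvature condition of [18].

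**Proposition 3.1.** *Assume (C1)–(C3). Over all $\beta\in\mathcal B_0(s)$ with $\max_j|\beta_j''|\le1$, the bound (3.1) holds with $R_N$ replaced by*
$$(s/n)^2(nN)^{-4/5}(\log n)^{-6/5}.$$

This exceeds the parametric rate $1/(nN)$ when $N\gg n^9s^{-10}\log^6n$.

### *3.3. The source of saturation*

Saturation requires both a moving active set and a common design.

**Proposition 3.2.** *Assume (C1) and (C2). The limit law in Theorem 2.2 is attainable without the condition $Ns^2L/n^2\to0$ in either of the following cases:*

*(a) at most $n^{1-\eta}$ predictors are ever active;*

*(b) an independent design $X(t_r)$ is drawn at each time-point.*

## 4. Discussion

Under sparsity at each time-point alone, a sample of $n$ units supports fully efficient pooling over $o(n^2/(s^2\log p))$ time-points and no more. In the saturated phase the squared error falls roughly like $n^{-3}$ in the number of units, but only logarithmically in the number of time-points. There it is far more useful to recruit new units than to measure the old ones again. Theorems 2.1, 2.2 and 3.1 do not use the ordering of time, so they apply equally to heterogeneous responses recorded on the same units.

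The results have limitations. The estimator uses Gaussian errors and knowledge of $\sigma$, $s$ and $\Sigma$. Its sixfold sample splitting serves the proof, and we have not studied its finite sample behaviour. For correlated predictors our bounds match only in the ranges stated in Theorem 3.1. The rate for unknown $\Sigma$ remains open.

## Appendix A: Proofs

### *A.1. Regularity Conditions*

Limits are taken as $n\to\infty$, with $\kappa\ge1$ and $\eta\in(0,1)$ fixed.

(C1) **Design and errors.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The error components are i.i.d. standard normal and independent of $X$. The parameter $\beta$ does not depend on $X$.

(C2) **Dimensions.** $p\ge n^{1+\eta}$, $\ \log p=n^{o(1)}$, $\ 1\le s\le n^{1-\eta}$ and $1\le N\le n^{1/\eta}$.

(C3) **Sparsity (lower bounds only).** $s\ge\log^2p$.

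Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$, $\eta$ and $C_w$ (and on $\delta$ in Corollary 3.1). We write $\|\cdot\|$ for Euclidean and operator norms, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\rho=sL/n$. Note that $\log N\lesssim L$ and $\rho\le n^{-\eta+o(1)}$.

### *A.2. Upper bounds*

By [19], with probability tending to one the design of block 1 satisfies
$$\|Xu\|/\sqrt m\ge c\|u\|-C\sqrt{L/m}\,\|u\|_1\quad\text{for all }u.$$
A union bound gives $\max_r\|X^T\varepsilon(t_r)\|_\infty\le\lambda/4$ with probability tending to one. On these events every Lasso has squared error $O(\rho)$, see [1]. Truncation to $s$ entries at most doubles the error norm. Hence $\delta_r=\beta(t_r)-\hat\beta_{init}(t_r)$ satisfies
$$\|\delta_r\|_0\le2s,\qquad\|\delta_r\|^2\lesssim\rho\qquad\text{for all }r.\tag{A.1}$$

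We condition on block 1 and assume (A.1). Write $\delta_j=(\delta_{jr})_r$ for the error series of predictor $j$. Let $u_j$ be the fraction of time-points with $\delta_{jr}\ne0$, and let $E_j=n\langle\delta_j^2\rangle$. Then
$$\sum_ju_j\le2s,\qquad\sum_jE_j\lesssim sL.\tag{A.2}$$

Given the earlier blocks, each screen sees a model $y'(t_r)=W\delta_{J,r}+\varepsilon'(t_r)$ with standard normal errors. Here $J=\{1,\dots,p\}$ on block 2 and $J=H^c$ afterwards. The matrix $W$ has between $n/8$ and $n$ i.i.d. Gaussian rows, with covariance $\Sigma'=(\Theta')^{-1}$ whose eigenvalues lie in $[1/\kappa,\kappa]$. For blocks 3–5 this holds because the residual of the population regression of $X_{H^c}$ on $X_H$ is independent of $X_H$.

**Lemma A.1.** *Consider one screen with $\omega=0$ or $1\le\omega^2\lesssim\log n$. Put*
$$\chi=\min\big(1,\max_{j\in J}E_j\big),\qquad \zeta=\rho L\sqrt\chi+\omega^2\rho^2L^2,\qquad a_j=\big\langle\psi_\omega(\|v_j\|\delta_j)^2\big\rangle.$$
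*There are a number $\gamma$ and random variables $\Delta_j,\Delta_j'$ such that, with probability tending to one, all $j\in J$ satisfy $\|v_j\|^2\asymp n$ and*
$$|T_j-\gamma-a_j|\le a_j/4+C\zeta+|\Delta_j|,\tag{A.3}$$
$$n(\hat\delta_j-\langle\delta_j\rangle)^2\lesssim u_j(a_j+\zeta)+\omega^4\rho^3L^3+(\Delta_j')^2.\tag{A.4}$$
*If $\omega=0$, then $\Delta_j'=0$, and $|\Delta_j|\le a_j/4+C\tau_N$ on the same event. If $\omega\ge1$, then $\mathbb E\Delta_j^2\le e^{4\omega^2}/N$ and $\mathbb E(\Delta_j')^2\le4e^{\omega^2}/N$.*

**Proof.** The matrix $W-v_j\mathbf e_j^T$ is independent of $v_j$, and its rows have covariance $\Sigma'-\mathbf e_j\mathbf e_j^T/\Theta'_{jj}$. Therefore
$$z_{jr}=d_r+c_r+\xi_r,\qquad d_r=\|v_j\|\delta_{jr},$$
where $d$, $c$ and $\xi$ are independent, $\xi\sim\mathcal N(0,I_N)$ and $c\sim\mathcal N(0,G)$. If $D$ denotes the matrix with columns $\delta_{J,r}$, then
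$$G=D^T(\Sigma'-\mathbf e_j\mathbf e_j^T/\Theta'_{jj})D.$$

By (A.1), $\operatorname{tr}G\lesssim N\rho$. Cauchy–Schwarz on the support of each column gives
$$\|D^Tu\|^2\le2s\sum_{k\in J}\sum_ru_k^2\delta_{kr}^2\le\frac{2sN}{n}\max_{k\in J}E_k\,\|u\|^2$$
for any vector $u$. It follows that $\|G\|\lesssim N\rho\chi$ and $\|G\|_F\lesssim N\rho\sqrt\chi$. Moreover $\operatorname{tr}G/N$ differs from $\gamma=\operatorname{tr}(D^T\Sigma'D)/N$ by at most $\kappa E_j/n\lesssim\rho\chi$.

Let $f=\psi_\omega^2$ and $h(z)=z-\psi_\omega(z)$. Tail bounds for Gaussian linear and quadratic forms show that, with probability tending to one and simultaneously in $j$, we have $\|v_j\|^2\asymp n$ and
$$\|c\|_\infty^2\lesssim\rho L,\qquad|\langle c^2\rangle-\gamma|\lesssim\rho L\sqrt\chi,\qquad\langle \ell c\rangle^2\lesssim\rho\chi L\langle \ell^2\rangle\quad\text{for }\ell\in\{f'(d),h'(d)\}.\tag{A.5}$$

Define
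$$\Delta_j=T_j-\langle f(d+c)\rangle,\qquad\Delta_j'=\|v_j\|\hat\delta_j-\langle h(d+c)\rangle.$$
Given $d$ and $c$, both are averages of $N$ independent centred variables. This gives the moment bounds for $\omega\ge1$. For $\omega=0$ we have $\Delta_j=\langle\xi^2-1\rangle+2\langle(d+c)\xi\rangle$. With probability tending to one, its modulus is at most $C\tau_N+C\sqrt{(a_j+1)L/N}\le a_j/4+C'\tau_N$ for all $j$.

For (A.3), use $(f')^2\le4f$, $f''=2-4\omega^2f$, and the fact that $\psi_\omega$ is 1-Lipschitz. Taylor's formula gives
$$|f(d_r+c_r)-f(d_r)-f'(d_r)c_r-c_r^2|\le4\omega^2c_r^2\{f(d_r)+c_r^2\}.$$
After averaging, (A.5) yields
$$|\langle f(d+c)\rangle-a_j-\gamma|\lesssim\sqrt{\rho\chi La_j}+\rho L\sqrt\chi+\omega^2\rho L(a_j+\rho L).$$
Since $\omega^2\rho L\to0$, this proves (A.3).

For (A.4), write
$$\|v_j\|(\langle\delta_j\rangle-\hat\delta_j)=\langle\psi_\omega(d)\rangle-\langle h(d+c)-h(d)\rangle-\Delta_j'.$$
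By Cauchy–Schwarz, $\langle\psi_\omega(d)\rangle^2\le u_ja_j$. Further, $|h'(z)|\le2\cdot1_{\{z\ne0\}}$, $|h''|\le\omega$ and $|h(z)|\le\omega^2|z|^3$. Treating the time-points with $d_r\neq0$ and $d_r=0$ separately, we get
$$|\langle h(d+c)-h(d)\rangle|\le|\langle h'(d)c\rangle|+u_j\omega\|c\|_\infty^2+\omega^2\|c\|_\infty^3.$$
By (A.5), the square of the right side is $O(u_j\zeta+\omega^4\rho^3L^3)$. □

**Proof of Theorem 2.1**

We have $V_{N_*}\asymp V_N$. Indeed, if $N_*<N$ then $x_*=n^{\eta/4}$, and both quantities have order $(s/n)^2/\log n$.

The score of a discarded candidate is at most the average score of the kept ones. For a screen $(0,q)$ we have $a_j\asymp E_j$, so (A.2) and (A.3) show that every discarded $j$ satisfies
$$a_j\lesssim sL/q+\tau_N+\zeta.\tag{A.6}$$

*Block 2.* We claim that on blocks 3–5, for large $n$,
$$\zeta\le N_*^{-1/2},\qquad\omega^4\rho^3L^3\le1/N_*.\tag{A.7}$$
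Note that $N_*^{-1/2}\ge(s/n)n^{-\eta/8}$. The second inequality follows because its left side is at most $(s/n)^2n^{-\eta+o(1)}$.

If $N<n^\eta$, the first inequality follows from $\zeta\le n^{-\eta+o(1)}$. If $N\ge n^\eta$, then (A.6) for block 2 gives $\max_{j\notin H}E_j\le n^{-\eta/2+o(1)}$. On the later blocks we then have $\zeta\le(s/n)n^{-\eta/4+o(1)}$, which proves (A.7).

*Block 3.* For each of the remaining screens, call $\sum n(\hat\delta_j-\langle\delta_j\rangle)^2$, summed over its discarded candidates, its *cost*. By (A.2), (A.4), (A.6) and (A.7), the screen $(0,q_2)$ costs $O(s\tau_{N_*})$.

*Blocks 4 and 5.* Consider a screen with $\omega\ge1$ which keeps $q'$ out of $q$ candidates. Since $|\psi_\omega|\le1/\omega$, we have $\sum_ja_j\le2s/\omega^2$. Comparing again with the average kept score, every discarded $j$ satisfies
$$a_j\lesssim\frac{s}{\omega^2q'}+\zeta+|\Delta_j|+\Big(\frac1{q'}\sum_k\Delta_k^2\Big)^{1/2},$$
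where $k$ runs over the candidates. The candidate set is determined by the earlier blocks. Hence (A.2), (A.4), (A.7) and Markov's inequality bound the cost by
$$O_P\left(\frac{s^2}{\omega^2q'}+se^{2\omega^2}\sqrt{\frac{q}{q'N_*}}+\frac{qe^{\omega^2}}{N_*}\right).$$

For the screen $(1,q_3)$, where $q=q_2$, this is $O_P(s\tau_{N_*})$. The last screen discards nothing if $q_4=q_3$. Otherwise $q_4\asymp n$, $q_3\asymp n\sqrt{x_*}$ and $x_*\ge c$. Since $e^{2\omega_*^2}=e^2(1+x_*)^{1/8}$, its cost is
$$\frac{s^2}{n}\,O_P\big(\omega_*^{-2}+e^{2\omega_*^2}x_*^{-1/4}+e^{\omega_*^2}x_*^{-1/2}\big)=O_P\Big(\frac{s^2}{n\log(e+x_*)}\Big).$$
Adding the three costs shows that $U=\bar\beta-b$ satisfies $\|U_{S^c}\|^2=O_P(V_N)$.

*Block 6.* We can write
$$\langle y\rangle-Xb=X_S\big(U_S+\Sigma_{SS}^{-1}\Sigma_{SS^c}U_{S^c}\big)+\varepsilon^*,$$
where $\varepsilon^*$ is independent of $X_S$ and has i.i.d. centred normal entries of variance at most $1/N+\kappa\|U_{S^c}\|^2$. We have $|S|\le\min(m/2,2q_3)$, so
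$$\mathbb E\operatorname{tr}(X_S^TX_S)^{-1}=\frac{\operatorname{tr}\Sigma_{SS}^{-1}}{m-|S|-1}\lesssim\frac{|S|}n.$$
Thus $\|\hat\beta-\bar\beta\|^2=O_P\{\|U_{S^c}\|^2+q_3/(nN)\}=O_P(V_N)$. □

**Proof of Theorem 2.2**

On the units used in (2.1),
$$\tilde y-Xb=v_j(\tilde\beta_j-b_j)+\Big\{(X-v_j\mathbf e_j^T)(\tilde\beta-b)+\sum_rw_r\varepsilon(t_r)\Big\}.$$
Given $b$ and $v_j$, the term in braces has i.i.d. $\mathcal N(0,\varsigma^2)$ entries. This proves Remark 2.2 and gives, conditionally,
$$\hat\theta_j\sim\mathcal N\big(\tilde\beta_j,\varsigma^2/\|v_j\|^2\big),\qquad\|w\|^2\le\varsigma^2\le\|w\|^2+\kappa\|\tilde\beta-b\|^2.\tag{A.8}$$
Here $\|w\|^2\asymp1/N$ and $\Theta_{jj}\|v_j\|^2\sim\chi^2_{n-n_1}$.

If $n_1\ge n/2$, Theorem 2.1 gives $\|\tilde\beta-b\|^2=O_P(V_N)$. Otherwise $xL\le1$, and Theorem 2.1 with $n_1$ units gives
$$N\|\tilde\beta-b\|^2=O_P\{(xL)^{1/4}+\rho\log n\}=O_P(1).$$
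This proves the rate. If $xL\to0$, the last bound is $o_P(1)$ and $n_1=o(n)$, so the limit law follows. □

**Proof of Proposition 3.2**

Use $\lceil n/\log n\rceil$ units for the pilot estimator. In case (a), the Lasso applied to $\tilde y$ has squared error $O_P(n^{-\eta}L\log n/N)=o_P(1/N)$, and (A.8) applies.

In case (b), apply (2.1) separately at each time-point with the univariate Lasso as pilot. Given all pilots and all vectors $v_j$, the results are independent and normal with means $\beta_j(t_r)$. Their variances are $(1+o_P(1))\Theta_{jj}/n$, uniformly in $r$. Their weighted average has the required limit law. □

### *A.3. Lower bounds*

Fix a profile $g\in[0,1]^N$. We set $\beta_1(t_r)=\theta g_r$ and draw the other coefficients from a prior which depends on neither $\theta$ nor $X$. Let $\mathrm{TV}(\theta)$ be the total variation distance between the resulting laws of the data at $\theta$ and at $0$.

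Under both priors below, the number of other predictors active at a given time-point is, possibly after conditioning, a sum of independent indicators with mean at most $s/4$. By Chernoff's bound and (C3),
$$\mathbb P\{\beta\notin\mathcal B(s)\}\le N(e/4)^s\to0.$$
Conditioning the prior on $\mathcal B(s)$ therefore changes all probabilities by $o(1)$.

The first construction hides the time average of a predictor which is rarely active.

**Lemma A.2.** *Let $D\ge1$ be an integer, $\epsilon\in(0,1)$ and $b=\epsilon/(2e\sqrt D)$. There are probability measures $P_\mu$, $|\mu|\le b$, on $[-\sqrt D,\sqrt D]$ with $P_\mu(\{-\mu\})\ge1-\epsilon$, such that the densities $f_\mu=P_\mu*\varphi$ have Fisher information at most $e^2De^{-D}$ in $\mu$.*

**Proof.** Put $A=\sqrt D/e$. By Bernstein's inequality, polynomials of degree at most $D$ satisfy $|Q'(0)|\le(D/A)\max_{[-A,A]}|Q|$. The Hahn–Banach and Riesz theorems then give a signed measure $\nu$ on $[-A,A]$ of total variation $\|\nu\|\le e\sqrt D$ whose moments satisfy $m_1=1$ and $m_k=0$ for $0\le k\le D$, $k\ne1$.

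Let $\nu_y$ be $\nu$ translated by $-y$, let $c_0=(1+2b\|\nu\|)^{-1}$, and define
$$P_\mu=c_0\Big(\mathrm{Dirac}_{-\mu}+\int_0^\mu\nu_y\,dy+\int_{-b}^b|\nu_y|\,dy\Big).$$
The last term dominates the second, and the second has mass zero. So $P_\mu$ is a probability measure, and its atom at $-\mu$ has mass at least $c_0\ge1-\epsilon$.

Write $z'=z+\mu$ and use the Hermite expansion $\varphi(z'-y)=\varphi(z')\sum_k\mathrm{He}_k(z')y^k/k!$. Then
$$\partial_\mu f_\mu(z)=c_0\Big\{\varphi'(z')+\int\varphi(z'-y)\,\nu(dy)\Big\}=c_0\varphi(z')\sum_{k>D}\frac{m_k}{k!}\mathrm{He}_k(z').$$
Since $f_\mu(z)\ge c_0\varphi(z')$, orthogonality bounds the Fisher information by
$$\sum_{k>D}\frac{m_k^2}{k!}\le e^2D\sum_{k>D}\Big(\frac{eA^2}{k}\Big)^k\le e^2De^{-D}.\qquad\square$$

**Lemma A.3.** *For every $\Sigma$ in (C1) there is a prior, with coefficients of size $O(\sqrt{\log n/n})$, such that*
$$\mathrm{TV}(\theta)\le C|\theta|\,\frac{n^{3/2}\sqrt{\log(e+x)}}{s}+o(1).$$

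**Proof.** Let $Z$ consist of columns $2,\dots,4n+1$ of $X$. With probability tending to one, all $n$ singular values of $Z$ are of order $\sqrt n$, and $\|X_1\|\lesssim\sqrt n$. On this event $X_1=Zu$ for some $u$ with $\|u\|\le C$, and $\alpha\|Z\|\le1$ for a deterministic $\alpha\asymp n^{-1/2}$. We condition on such an $X$.

Apply Lemma A.2 with $\epsilon=s/(16n)$ and $D=\lceil\log(e+x)\rceil$. For the columns $j$ of $Z$, draw $\mu_j$ independently from the density $k(\mu)=b^{-1}\cos^2(\pi\mu/2b)$ on $[-b,b]$. Given these, draw $\zeta_{jr}\sim P_{\mu_jg_r}$ independently and set
$$\beta_j(t_r)=\alpha(\mu_jg_r+\zeta_{jr}).$$
Each such coefficient vanishes with conditional probability at least $1-\epsilon$. All remaining coefficients are zero.

Decompose $\varepsilon(t_r)=\alpha Z\xi_r+\varepsilon_r'$ with independent $\xi_r\sim\mathcal N(0,I)$ and $\varepsilon_r'\sim\mathcal N(0,I-\alpha^2ZZ^T)$. Then
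$$y(t_r)=\alpha Z(Ug_r+W_r)+\varepsilon_r',\qquad U=\mu+\theta u/\alpha,\qquad W_r=\zeta_r+\xi_r.$$
It therefore suffices to bound the distance between the laws of $(U,W)$. The pairs $(U_j,W_{j\cdot})$ are independent, with densities $K(U_j-\theta u_j/\alpha,W_{j\cdot})$, where
$$K(\mu,w)=k(\mu)\prod_rf_{\mu g_r}(w_r).$$

The function $\sqrt K$ is absolutely continuous in $\mu$ on the whole real line. The scores of the factors are orthogonal, so
$$4\iint(\partial_\mu\sqrt K)^2\le\frac{\pi^2}{b^2}+Ne^2De^{-D}\le\frac{\pi^2+1}{b^2},$$
where we used $N\epsilon^2\le x\le e^D$. A shift of size $\theta u_j/\alpha$ in the first argument thus has squared Hellinger distance $O\{\theta^2u_j^2/(\alpha b)^2\}$. Summing over $j$ bounds the total variation distance by $C|\theta|/(\alpha b)$, as claimed. □

The second construction hides the identity of the active predictors.

**The group prior.** Assume $\Sigma=I$ and $x\le L^2$. Put
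$$\epsilon=\min(1,\sqrt{L/N}),\qquad k=\Big\lfloor\frac{s}{4\epsilon}\Big\rfloor,\qquad a^2=\frac\eta{48},\qquad\alpha^2=\frac{a^2L}{N\epsilon^2}.$$
Then $s/(8\epsilon)\le k\le n\sqrt L$. Among the predictors $2,\dots,p$ we can therefore form $k$ disjoint groups of a common size $M\ge p^{\eta/3}$.

Independently in each group, choose one predictor $J$ uniformly and give it the time-course $b_r=\alpha g_r\iota_r/\sqrt n$, where the $\iota_r$ are i.i.d. Bernoulli($\epsilon$). All other coefficients among $2,\dots,p$ are zero. Denote the resulting $(p-1)\times N$ coefficient matrix by $B$.

**Lemma A.4.** *Let $W$ $(2n\times M)$ and $\mathcal E$ $(2n\times N)$ have i.i.d. standard normal entries. For one group,*
$$\mathbb E\,\mathrm{KL}\big\{\mathcal L(W_Jb^T+\mathcal E\mid W)\,\big\|\,\mathcal L(\mathcal E)\big\}\le2n^{-\eta/6}$$
*for large $n$, where $\mathcal L$ denotes the law.*

**Proof.** Let $(J',b')$ be an independent copy of $(J,b)$. Then $b^Tb'\ge0$, and
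$$\mathbb E\exp(un\,b^Tb')\le\exp(2ua^2L)\qquad(0\le u\le4).$$
For $\epsilon=1$ this follows from $nb^Tb'\le a^2L$. For $\epsilon<1$, the variable $nb^Tb'/a^2$ is dominated by a binomial variable with mean $L$.

For any fixed $K$, outside an event of probability $O(p^{-K})$ we have $\|W_j\|^2\le4n$ and $|W_j^TW_{j'}|\le C_K\sqrt{nL}$ for all $j\ne j'$. For such $W$, the chi-square divergence equals
$$\mathbb E\big[\exp(W_J^TW_{J'}\,b^Tb')\,\big|\,W\big]-1\le\frac{p^{8a^2}}{M}+\exp\Big(\frac{CL^{3/2}}{\sqrt n}\Big)-1\le(1+o(1))n^{-\eta/6},$$
and it bounds the Kullback–Leibler divergence.

For every $W$, convexity bounds the latter by $\frac12\max_j\|W_j\|^2\,\mathbb E\|b\|^2$. This has a second moment polynomial in $n$. By Cauchy–Schwarz, the exceptional event is negligible when $K$ is large. □

**Lemma A.5.** *Let $\Sigma=I$, $x\le L^2$ and $N\ge L$. Under the group prior,*
$$\mathrm{TV}(\theta)\le2\Phi\left(\frac{|\theta|}2\sqrt{\frac{n}{1/N+V^0}}\right)-1+o(1),\qquad V^0=\frac{a^2k\epsilon^2}{2n}\asymp\frac sn\sqrt{\frac LN}.$$

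**Proof.** *Step 1: the responses carry little information about the design.* Consider $Y=ZB+\mathcal E$ with $2n$ rows, where $Z$ is the design without its first column. Let $Z^{(l)}$ be the columns of group $l$, and let $Y^{(l)}$ be the contribution of that group plus $\mathcal E$. The groups are independent. The chain rule for mutual information, followed by revealing the designs and contributions of all other groups, gives
$$I(Z;Y)=\sum_{l\le k}I\big(Z^{(l)};Y,Z^{(<l)}\big)\le\sum_{l\le k}I\big(Z^{(l)};Y^{(l)}\big)\le2kn^{-\eta/6}=o(n).$$
The last inequality is Lemma A.4, since mutual information is at most the mean divergence from any fixed law.

Let $(z_i,y_i)$ be the rows of $(Z,Y)$, and put $I_i=I\big(z_i;\,y_i,(z_l,y_l)_{l<i}\big)$. By exchangeability $I_i$ is nondecreasing in $i$. As the $z_i$ are independent,
$$I(Z;Y)=\sum_{i\le2n}I(z_i;Y,z_{<i})\ge\sum_{i\le2n}I_i\ge nI_n.$$
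Hence $I_n\to0$.

*Step 2: reduction to one row.* Return to the experiment with $n$ rows. Rotate the data by an orthogonal matrix, depending only on $X_1$, which maps $X_1$ to $\|X_1\|\mathbf e_n$. The rotated $Z$ and $\mathcal E$ keep their laws and are independent of $X_1$. The data become
$$X_1,\qquad(z_l,y_l)_{l<n},\qquad z_n,\qquad y_n+\theta\|X_1\|g.$$
By Pinsker's inequality, replacing the observed $z_n$ by an independent copy changes this law by at most $\sqrt{I_n/2}=o(1)$, for every $\theta$.

After this replacement, reveal $B$. Given $B$, the vector $y_n$ is $\mathcal N(0,I+B^TB)$ and independent of the other observations. The formula for the distance between shifted normal laws and Jensen's inequality give
$$\mathrm{TV}(\theta)\le2\Phi\big(\tfrac12|\theta|\sqrt{nQ}\big)-1+o(1),\qquad Q=\mathbb E\,g^T(I+B^TB)^{-1}g.$$

*Step 3: a bound for $Q$.* We use the identity
$$g^T(I+B^TB)^{-1}g=\min_u\big\{\|u\|^2+\|g-B^Tu\|^2\big\}.$$
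Here $\alpha=a$, since $N\ge L$. Let $u$ equal $\ell\sqrt n/(ak\epsilon)$ on the $k$ chosen predictors and zero elsewhere. Then $(B^Tu)_r=\ell g_rK_r/(k\epsilon)$ with $K_r\sim\mathrm{Bin}(k,\epsilon)$, and so
$$Q\le\frac{\ell^2n}{a^2k\epsilon^2}+\frac{\ell^2N}{k\epsilon}+(1-\ell)^2N\le\frac{\ell^2}{V^0}+(1-\ell)^2N.$$
The second inequality uses $N\epsilon=(n/s)\sqrt{xL}\le n$, which follows from (C3). Minimizing over $\ell$ gives $Q\le1/(1/N+V^0)$. □

**Proof of Theorem 3.1**

*The bound (3.1).* We claim that for a small $c_1>0$ and every profile $g$, some prior supported on $\mathcal B(s)$ satisfies
$$\mathrm{TV}(\theta)\le1/2\qquad\text{for }|\theta|\le c_1\sqrt{R_N}.\tag{A.9}$$
As $\rho\to0$, the quantity $nNR_N$ has the order of the largest of $1$, $\sqrt{xL}$ and $x/\log(e+x)$.

- If the first is largest, set all other coefficients to zero.
- If the second is largest, then $N\ge L$ and $x\le L^2$ for large $n$, and Lemma A.5 applies.
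- If the third is largest, Lemma A.3 applies.

By (A.9), every estimator errs by at least $\frac12c_1\sqrt{R_N}$ with probability at least $1/4$ under one of the two hypotheses. Taking $g\equiv1$ proves (3.1). Lemma A.5 is not needed when $xL=O(1)$ or $x\ge L^2$, so in these ranges $\Sigma$ may be general.

*Efficiency.* Sufficiency is Theorem 2.2. Conversely, suppose that a uniformly efficient estimator exists, and put $\theta=(nN)^{-1/2}$. The test $\{\hat\theta>\theta/2\}$ shows that
$$\liminf\mathrm{TV}(\theta)\ge2\Phi(1/2)-1$$
for each of our priors. Suppose that $xL$ is bounded away from zero along a subsequence. Where $x\le L^2$, the product $NV^0$ is bounded away from zero, and Lemma A.5 gives a contradiction. Where $x>L^2$, Lemma A.3 gives $\mathrm{TV}(\theta)\to0$, again a contradiction.

*The bound (3.2) for $x>L$.* Here $NV_N\to\infty$. Suppose that some $\hat b$ has squared error below $cV_N$ with probability at least $0.9$ throughout $\mathcal B(s)$. Use it as the pilot in (2.1) with $n$ further units. By (A.8), the resulting estimator of $\theta$ has squared error at most $C(1/N+cV_N)/n$ with probability at least $0.8$. For small $c$ this contradicts (A.9) with $2n$ units. The same argument covers general $\Sigma$ when $x\ge L^2$.

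*The bound (3.2) for $x\le L$.* Here $V_N\asymp s\tau_N/n\asymp k\alpha^2\epsilon^2/n$. Take the group prior with $g\equiv1$ and $\theta=0$, and switch each group off independently with probability $1/2$. By Lemma A.4 and Pinsker's inequality, every test of whether a given group is on errs with probability at least $1/2-o(1)$, even if all other groups are revealed.

If a group is on, its part of $\bar\beta$ has norm at least $\alpha\epsilon/(2\sqrt n)$ with probability $1-o(1)$, because $\epsilon=1$ or $N\epsilon\ge L$. Declare a group on when its part of $\hat b$ has norm above $\alpha\epsilon/(4\sqrt n)$. It follows that each group contributes at least $\alpha^2\epsilon^2/(16n)$ to $\|\hat b-\bar\beta\|^2$ with probability at least $1/2-o(1)$. Hence at least $k/4$ groups do so with probability at least $1/3-o(1)$. This proves (3.2). □

**Proof of Corollary 3.1**

The sequence $R_M$ is decreasing, and $R_M\asymp R_{M'}$ when $M\asymp M'$. Apply Theorem 2.2 with equal weights to the $2\lfloor M/4\rfloor+1$ grid points centred at $t_0$. By symmetry the squared bias is $O\{(M/N)^4\}$. This gives the upper bound.

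We have $N^{-4}\le R_1$ and $R_N\le1$ for large $n$. So there is an $M\le N$ with $(M/N)^4\asymp R_M$, and by monotonicity the minimum has order $R_M$. Take
$$\beta_1(t)=\theta\{1-(t-t_0)^2/h^2\}_+^3,\qquad h=\frac M{2N},\qquad\theta=c\sqrt{R_M}.$$
For small $c$ we have $|\beta_1''|\le1$, and $\beta_1$ vanishes outside a set of $M$ grid points. Apply (A.9) to these points and put $\beta=0$ at the others. This gives the lower bound.

Let $M_0=\lceil N^{4/5}n^{-1/5}\rceil$. The minimum is $O\{(nN)^{-4/5}\}$ exactly when $R_{M_0}\lesssim1/(nM_0)$, that is, when $M_0s^2L\lesssim n^2$. This is the stated condition. For the last assertion, note that $R_M\gtrsim s^2/(n^3\log n)$ for all $M\le N$, and that $M\asymp n^{\delta/2}(n/s)^2$ attains this order with negligible bias. □

**Proof of Proposition 3.1**

Let $T=\lfloor c(nN/\log n)^{1/5}\rfloor\le N$, and let $\phi_1,\dots,\phi_{T+3}$ be the uniform cubic B-splines with knot spacing $1/T$ on $[0,1]$. They are nonnegative and sum to one, at most four are nonzero at any point, and $|\phi_i''|\lesssim T^2$. The matrix $A=(\phi_i(t_r))_{r,i}$ has row sums one and column sums at most $5N/T$. Hence $\|A\|^2\le5N/T=:\sigma_0^{-2}$.

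Consider an auxiliary time-course $y_i^0=X\gamma_i+\varepsilon_i^0$ with $T+3$ time-points, noise variance $\sigma_0^2$, sparsity $\lfloor s/4\rfloor$ and constant first coefficient $\theta$. Give it the prior of Lemma A.3, scaled by $\sigma_0$.

Form $\sum_iA_{ri}y_i^0$, and add to each unit independent Gaussian noise with covariance $I-\sigma_0^2AA^T$ over time. The result is a time-course of the original model with $\beta(t)=\sum_i\phi_i(t)\gamma_i\in\mathcal B_0(s)$. For small $c$,
$$|\beta_j''|\le CT^2\sigma_0\sqrt{\log n/n}\le1.$$
This transformation cannot increase total variation. By Lemma A.3 we therefore have $\mathrm{TV}(\theta)\le1/2$ for some $\theta$ with $\theta^2\asymp\sigma_0^2s^2/(n^3\log n)$, which is the asserted order. □
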